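\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}


\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\abs#1{\lvert#1\rvert}
\def\E{\operatorname{\mathbb{E}}}
\def\Var{\operatorname{Var}}
\def\Diam{\operatorname{diam}}
\def\Complexes{{\mathbb{C}}}

\begin{document}

\title{A short proof of Hoeffding's bound\\ in the complex case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Isaev and McKay showed in 2016 that
$\abs{\E e^{Z-\E Z}-1}\le e^{d^2/8}-1$ for every complex random
variable $Z$ whose support has diameter at most~$d$.
We give a short elementary proof, based on the inequality
$\abs{\E (Z-\E Z)e^Z}\le\frac14d^2\E\abs{e^Z}$ for such variables.
\end{abstract}

\section{Introduction}\label{intro}

Hoeffding's tail bound for sums of bounded independent random variables
starts from an estimate for a single summand.

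\begin{lemma}[\cite{Hoeffding}]\label{Hoeff}
If a real random variable $X$ takes its values in an interval of
length~$d$, then $\E e^{X-\E X}\le e^{d^2/8}$.
\end{lemma}

For a complex random variable $Z$, the part of the length is played by
$\Diam Z$, the essential supremum of $\abs{Z-Z'}$ for an independent
copy $Z'$ of~$Z$. Equivalently, $\Diam Z$ is the diameter of the support
of the distribution of~$Z$. Our subject is the following theorem of
Isaev and McKay, which they applied to complex martingales and
asymptotic enumeration in~\cite{IMmart}.

\begin{thm}[{\cite[Thm.~1.1]{IM}}]\label{main}
Every complex random variable $Z$ with $\Diam Z\le d<\infty$ satisfies
\[
   \abs{\E e^{Z-\E Z}-1}\le e^{d^2/8}-1.
\]
\end{thm}

If $Z=\pm d/2$ with equal probabilities, the left side is
$d^2/8+O(d^4)$ as $d\to0$, so the constant $\frac18$ is optimal.

The only earlier proof that we know is the original one. It reduces the
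problem to supports of at most three points, and excludes non-collinear
maximisers by two Hessian calculations when $d$ is below a numerically
computed threshold, about~$3.12$. For larger $d$ it integrates a bound
on $\E Ze^{tZ}$, obtained from Jung's theorem, the sharp form of
Lemma~\ref{Hoeff}, and two numerical estimates whose proofs are omitted.
A simpler route through matrix inequalities, suggested by the referee
of~\cite{IM}, gives the constant $\frac12$ in place of~$\frac18$.

We keep the idea of integrating $\E Ze^{tZ}$, but prove a bound on it
that is strong enough at every scale. This makes all the other steps
unnecessary. Beyond calculus we use only the classical partial fraction
expansions of $\coth$ and $1/\sin^2$, and Lemma~\ref{Hoeff} is reproved
along the way.

Several of our devices are familiar. Symmetrising the derivative of a
moment generating function is the basis of Chatterjee's approach to
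concentration by exchangeable pairs~\cite{Chatterjee}. The variance of
$e^{X/2}$ is the quantity used to deduce exponential integrability from
a Poincar\'e inequality; see for example~\cite{BL}. Finally, Isaev and
McKay \cite[Lemma~2.2(h)]{IMmart} proved
$\abs{\E(Z-\E Z)^2}\le\frac14(\Diam Z)^2$ by comparison with the
variance of a real projection of~$Z$. We make a similar comparison with
a real projection of~$e^{Z/2}$.

Section~\ref{results} begins with two inequalities for hyperbolic
functions. They give the covariance bound of Section~\ref{ss:cov}, which
is integrated in Section~\ref{ss:main}.

\section{Results}\label{results}

Throughout, $\eta\coth\eta$ is given the value $1$ at $\eta=0$.

\begin{lemma}\label{hyp}
If $0<r\le1$ and $\eta\in\Complexes$ satisfies $\abs\eta\le r$, then
\begin{align}
   \abs{\sinh\eta} &\le \sin r\,\cosh\Re\eta, \label{sinh}\\
   \abs{\eta\coth\eta-1} &\le \frac{r^2}{\sin^2r}-1\le1. \label{coth}
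\end{align}
\end{lemma}

\begin{proof}
Write $\eta=x+iy$. Since $\abs{\sinh\eta}^2=\cosh^2x-\cos^2y$,
inequality~\eqref{sinh} says that $\cos y\ge\cos r\cosh x$.
This follows from $\tan t\ge t$ on $[0,1]$:
\[
   \log\frac{\cos y}{\cos r}=\int_{\abs y}^r\tan t\,dt
   \ge\frac{r^2-y^2}{2}\ge\frac{x^2}{2}\ge\log\cosh x.
\]
For~\eqref{coth}, the partial fraction expansions
\cite[\S\S4.22,~4.36]{NIST} and $2ab\le a^2+b^2$ give
\begin{align*}
   \abs{\eta\coth\eta-1}
   &=\biggl|\,\sum_{k=1}^\infty\frac{2\eta^2}{k^2\pi^2+\eta^2}\biggr|
    \le\sum_{k=1}^\infty\frac{2r^2}{k^2\pi^2-r^2}\\
   &\le\sum_{k=1}^\infty
      \biggl(\frac{r^2}{(k\pi-r)^2}+\frac{r^2}{(k\pi+r)^2}\biggr)
    =\frac{r^2}{\sin^2r}-1.
\end{align*}
The last expression is at most $1$ because
$\sin r\ge r-\frac16r^3\ge\frac56r$.
\end{proof}

The comparison of the last two series is the known Wilker-type
inequality $(r/\sin r)^2+r\cot r\ge2$ of Wu and Srivastava~\cite{WS}.

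\subsection{The complex case: a covariance bound}\label{ss:cov}

\begin{lemma}\label{cov}
Every complex random variable $Z$ with $\Diam Z\le d<\infty$ satisfies
\[
   \abs{\E(Z-\E Z)e^Z}\le\tfrac14d^2\E\abs{e^Z}.
\]
\end{lemma}

\begin{proof}
If $d=0$ or $d\ge4$, the claim follows from
$\abs{Z-\E Z}\le d\le\frac14d^2$ a.s.
So let $r=d/4$ and assume that $0<r<1$.

Put $K=\E(Z-\E Z)e^Z$. Adding $i\theta$ to $Z$, for real $\theta$,
multiplies $K$ by $e^{i\theta}$ and changes neither $\Diam Z$ nor
$\abs{e^Z}$. We may therefore assume that $K$ is real and nonnegative.
With $U=\Re\,e^{Z/2}$ and $C=r^2/\sin^2r$, we will show that
\begin{equation}\label{two}
   K\le4C\Var U
   \qquad\text{and}\qquad
   \Var U\le\sin^2r\,\E\abs{e^Z}.
\end{equation}
These imply the lemma, since $4C\sin^2r=\frac14d^2$.

For $z,z'$ in the support of $Z$, set $w=e^{z/2}$, $w'=e^{z'/2}$,
$g=e^{(z+z')/4}$ and $\eta=(z-z')/4$. Then $\abs\eta\le r$, and from
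$w=ge^\eta$, $w'=ge^{-\eta}$ we obtain
\begin{equation}\label{ident}
   w-w'=2g\sinh\eta,\quad
   w+w'=2g\cosh\eta,\quad
   \abs w+\abs{w'}=2\abs g\cosh\Re\eta.
\end{equation}
Write $w-w'=p+iq$ with $p,q$ real. Since $e^z-e^{z'}=(w-w')(w+w')$,
it follows from \eqref{ident} and~\eqref{coth} that
\begin{align*}
   \tfrac14\,\Re\bigl((z-z')(e^z-e^{z'})\bigr)
   &=\Re\bigl((w-w')^2\,\eta\coth\eta\bigr)\\
   &\le p^2-q^2+(C-1)(p^2+q^2)\le Cp^2,
\end{align*}
where the last step uses $C\le2$. Hence, if $Z'$ is an independent copy
of $Z$ and $U'=\Re\,e^{Z'/2}$, then
\[
   K=\tfrac12\E\Re\bigl((Z-Z')(e^Z-e^{Z'})\bigr)
    \le2C\E(U-U')^2=4C\Var U.
\]
This is the first half of~\eqref{two}.

Next, \eqref{ident} and~\eqref{sinh} give
$\abs{w-w'}\le(\abs w+\abs{w'})\sin r$, and so
\[
   \Re w-\abs w\sin r\le\Re w'+\abs{w'}\sin r
\]
for all $z,z'$ in the support. Choose a real number $c$ between the
supremum of the left side over $z$ and the infimum of the right side
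over~$z'$. Then $\abs{U-c}\le\abs{e^{Z/2}}\sin r$ a.s., whence
\[
   \Var U\le\E(U-c)^2\le\sin^2r\,\E\abs{e^Z}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{ss:main}

\begin{proof}
We may assume that $\E Z=0$. Let $X=\Re Z$, so that $\E X=0$ and
$\Diam X\le d$, and define
\[
   f(t)=\E e^{tZ},\qquad M(t)=\E\abs{e^{tZ}}=\E e^{tX}.
\]
As $Z$ is bounded, we can differentiate under the expectations.
For $t>0$, applying Lemma~\ref{cov} to $tZ$ and to $tX$ and dividing
by~$t$ gives
\[
   \abs{f'(t)}\le\tfrac14d^2t\,M(t),\qquad
   M'(t)\le\tfrac14d^2t\,M(t).
\]
Since $M(0)=1$, the second inequality yields $M(t)\le e^{d^2t^2/8}$.
The first then yields
\[
   \abs{\E e^Z-1}\le\int_0^1\abs{f'(t)}\,dt
   \le\int_0^1\tfrac14d^2t\,e^{d^2t^2/8}\,dt=e^{d^2/8}-1. \qedhere
\]
\end{proof}

\subsection{Conclusions}

The bound on $M(t)$ involves only the real part of~$Z$. Thus, if
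$\Diam Z\le d$ and $\Diam\Re Z\le a$ with $0<a\le d$, the same proof gives
$M(t)\le e^{a^2t^2/8}$ and
\[
   \abs{\E e^{Z-\E Z}-1}\le\frac{d^2}{a^2}\bigl(e^{a^2/8}-1\bigr).
\]
This improves on Theorem~\ref{main} whenever $a<d$.

The longer argument of~\cite{IM} has a by-product that ours does not
recover: for $d\le3.12$, the maximum of $\abs{\E e^{Z-\E Z}-1}$ subject
to $\Diam Z\le d$ is attained by a real random variable. Isaev and McKay
conjectured that this holds for every~$d$. We have not addressed that
conjecture here.

\begin{thebibliography}{9}

\bibitem{BL}
S.~Bobkov and M.~Ledoux,
Poincar\'e's inequalities and Talagrand's concentration phenomenon for
the exponential distribution,
\textit{Probab. Theory Related Fields}, \textbf{107} (1997) 383--400.

\bibitem{Chatterjee}
S.~Chatterjee,
Concentration inequalities with exchangeable pairs,
Ph.D. thesis, Stanford University, 2005, arXiv:math/0507526.

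\bibitem{Hoeffding}
W.~Hoeffding,
Probability inequalities for sums of bounded random variables,
\textit{J. Amer. Statist. Assoc.}, \textbf{58} (1963) 13--30.

\bibitem{IM}
M.~Isaev and B.~D.~McKay,
On a bound of Hoeffding in the complex case,
2016, arXiv:1603.00613.

\bibitem{IMmart}
M.~Isaev and B.~D.~McKay,
Complex martingales and asymptotic enumeration,
\textit{Random Structures Algorithms}, \textbf{52} (2018) 617--661,
arXiv:1604.08305.

\bibitem{NIST}
F.~W.~J.~Olver, D.~W.~Lozier, R.~F.~Boisvert and C.~W.~Clark (eds.),
NIST Handbook of Mathematical Functions,
Cambridge University Press, 2010.

\bibitem{WS}
S.-H.~Wu and H.~M.~Srivastava,
A weighted and exponential generalization of Wilker's inequality and its
applications,
\textit{Integral Transforms Spec. Funct.}, \textbf{18} (2007) 529--535.

\end{thebibliography}

\end{document}
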